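\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf 1}
\numberwithin{equation}{section}

\begin{document}
\title{Gains and losses in asymmetric COGARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GJR-COGARCH is driven by symmetric noise, but its volatility reacts more strongly to losses than to gains. We ask whether large losses then dominate large gains. We show that the largest upward price jump always dominates the largest downward jump stochastically. Nevertheless, if the tail index is at least two, returns over every horizon have a strictly larger loss tail than gain tail, and the larger sample maximum passes from the gains to the losses as the sampling interval grows. The two tails balance at tail index one, and under a unimodality condition they change order there. For small volatility jumps we compute their long-horizon ratio in closed form.
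\end{abstract}

\section{Introduction}\label{s1}

In 1976 Black \cite{Black} pointed out that the volatility of a stock tends to go up after its price has gone down. Glosten, Jagannathan and Runkle \cite{GJR} built this leverage effect into the GARCH recursion by setting
\begin{equation}\label{gjr}
Y_n=\sigma_n\eps_n,\quad \sigma_n^2=\theta+\alpha h(Y_{n-1})+\beta\sigma_{n-1}^2,\quad h(x)=(|x|-\gamma x)^2,
\end{equation}
with i.i.d.\ innovations $\eps_n$ and $0<\gamma<1$. In 2004 Kl\"uppelberg, Lindner and Maller \cite{KLM04} introduced the continuous-time GARCH (COGARCH) model, in which the jumps of a L\'evy process $L$ replace the innovations. Its asymmetric version, the GJR-COGARCH, was studied by Lee \cite{Lee} and by Behme, Kl\"uppelberg and Mayr \cite{BKM}.

In \cite{BKM} the process $L$ is symmetric, so that $\gamma$ is the only source of asymmetry. Two observations are made there. The first is that the sign of $\gamma$ then plays no role. The second is that simulated returns have stronger downward and weaker upward peaks than for $\gamma=0$. The first observation holds for the volatility, whereas the price $G$ is replaced in law by $-G$ when $\gamma$ changes sign. This suggests comparing $G$ with $-G$: \emph{does the leverage effect alone make large losses dominate large gains?}

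Earlier answers concern moments or rest on numerical work. Aggregated returns of \eqref{gjr} are negatively skewed even for symmetric innovations; see \cite{ALS} and its references. Bellini et al.\ \cite{Bellini} prove convex comparisons between GARCH models with different innovations. The connection between leverage and gain/loss asymmetry is examined on data and by simulation in \cite{SL,TGM}, and extremal characteristics of GARCH processes are evaluated by Monte Carlo methods in \cite{Ehlert,LFT}. Closest to our work is Fasen \cite{Fasen}, who expresses the tails and the extremal index of returns through moments of stochastic integrals. Her formulas apply to gains and to losses and give both the same tail index $p$, but they do not show which constant is larger.

In this paper we prove the following.
\begin{enumerate}
\item $G_t$ is smaller than $-G_t$ in the 3-convex order (Theorem~\ref{order}).
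\item For every horizon $r$, the limit of $P(G_r<-x)/P(G_r>x)$ exceeds $1$ if $p\ge2$ and equals $1$ if $p=1$. Under a unimodality condition its logarithm has the sign of $p-1$ for all $p$ (Theorem~\ref{balance}).
\item For single jumps the order is the opposite one. On every time interval the largest gain dominates the largest loss stochastically (Theorem~\ref{jumps}).
\item For frequently sampled returns, the maximal gain has a strictly larger limit law than the maximal loss. If $p\ge2$, this is reversed for rarely sampled returns (Theorem~\ref{cross}).
\item As the volatility jumps become small with $p$ fixed, the long-horizon ratio of the two tails has an explicit limit, whose logarithm is proportional to $p-1$ (Theorem~\ref{explicit}).
\end{enumerate}

Section~\ref{s2} recalls the model and collects the prerequisites. Section~\ref{s3} treats a single return and Section~\ref{s4} treats maxima.

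\section{The GJR-COGARCH}\label{s2}

Let $L$ be a symmetric L\'evy process with $E[L_1^2]<\infty$, Brownian part $\tau W$ and L\'evy measure $\nu\ne0$. For $\theta,\eta,\vp>0$ and $\gamma\in(0,1)$ the GJR-COGARCH is given by
\[
G_t=\int_0^t\sigma_{s-}dL_s,\qquad
\sigma_t^2=\sigma_0^2+\theta t-\eta\int_0^t\sigma_s^2ds+\vp\sum_{0<s\le t}\sigma_{s-}^2h(\Delta L_s),
\]
with $\sigma_0\ge0$ independent of $L$. Put
\[
a(z)=\sqrt{1+\vp h(z)},\qquad A_t=e^{-\eta t/2}\prod_{0<s\le t}a(\Delta L_s).
\]
By \cite[Section 2]{BKM}, $\sigma_t^2=A_t^2(\sigma_0^2+\theta\int_0^tA_s^{-2}ds)$ and $E[A_t^s]=e^{t\psi(s)}$, where
\[
\psi(s)=-\frac{\eta s}2+\int_\RR(a(z)^s-1)\,\nu(dz).
\]
Thus $\sigma_t$ is nondecreasing in $\sigma_0$ and in each factor $a(\Delta L_s)$. The leverage effect is the inequality $a(z)<a(-z)$ for $z>0$.

Extremes are governed by the price for $\theta=0$ and $\sigma_0=1$, which is the martingale $M_t=\int_0^tA_{s-}dL_s$. It satisfies
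\begin{equation}\label{restart}
M_{t+u}=M_t+A_tM'_u,\qquad A_{t+u}=A_tA'_u,
\end{equation}
where primes denote a copy independent of the past up to time $t$. Let $\tilde L$ arise from $L$ by multiplying each jump by an independent fair sign, and put $\tilde M_t=\int_0^tA_{s-}d\tilde L_s$ with $A$ unchanged. Given $A$, the variable $\tilde M_t$ is symmetric. We write $x^\pm=\max(\pm x,0)$ and $\overline M=\sup_{t\ge0}|M_t|$.

All results on tails use the Kesten--Goldie condition
\begin{itemize}
\item[(K)] $\psi(p)=0$ for some $p>0$, and $E|L_1|^q<\infty$ for some $q>p$ with $q\ge2$.
\end{itemize}
By strict convexity $\psi<0$ on $(0,p)$. The finite variance setting of \cite{BKM} corresponds to $p>2$.

For predictable $H$ and $b\ge2$, Kunita's inequality \cite[Section 4.4]{App} gives
\begin{equation}\label{kunita}
E\sup_{u\le t}\Big|\int_0^uH\,dL\Big|^b\le C_b\Big(t^{b/2-1}E[L_1^2]^{b/2}+\int_\RR|z|^b\nu(dz)\Big)\int_0^tE|H_u|^bdu.
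\end{equation}
We reduce proofs to finite $\nu$ by \emph{thinning}. Choose functions $0\le\rho_k\uparrow1$ on $(0,\infty)$ with $\int\rho_k(|z|)\nu(dz)<\infty$, give the jumps independent uniform marks, and keep a jump $z$ if its mark is below $\rho_k(|z|)$. The thinned versions of $A$ and $\sigma$ increase to $A$ and $\sigma$. By \eqref{kunita} and dominated convergence, the thinned versions of $G_t$ converge in $L^2$ if $E[\sigma_0^2]<\infty$. Under (K), those of $A_t$, $M_t$ and $\tilde M_t$ converge in $L^q$.

\begin{lemma}\label{basic}
Assume (K) and let $0<s<p$.\\
(a) $E\sup_{u\le t}|M_u|^q<\infty$, $E[\overline M^s]<\infty$, and $M_t$ converges a.s.\ to a limit $M_\infty$.\\
(b) $\sup_{t\ge0}E[A_t^{p-s}|\tilde M_t|^s]<\infty$.\\
(c) $M_u$ has unbounded support for every $u\in(0,\infty]$.\\
(d) The limits $\lambda_\pm(\infty):=\lim_{t\to\infty}t^{-1}E[(M_t^\pm)^p]$ exist and are finite.
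\end{lemma}

\begin{proof}
(a) The first claim follows from \eqref{kunita}. For $\ell>0$ the variables $\xi_j=\sup_{u\le\ell}|M_{j\ell+u}-M_{j\ell}|/A_{j\ell}$ are i.i.d., and
\begin{equation}\label{blocks}
\overline M\le\sum_{j\ge0}A_{j\ell}\xi_j,\qquad E[(A_{j\ell}\xi_j)^s]=e^{j\ell\psi(s)}E[\xi_0^s].
\end{equation}
The series converges a.s.\ and in $L^s$, which gives the other two claims.

(b) For $t\le1$ use H\"older's inequality. Otherwise write $t=n\ell$ with $\ell\in[1,2]$, and define $\tilde\xi_j$ from $\tilde M$. Then $|\tilde M_t|\le\sum_{j<n}A_{j\ell}\tilde\xi_j$ and
\[
E[A_t^{p-s}(A_{j\ell}\tilde\xi_j)^s]=E[A_\ell^{p-s}\tilde\xi_0^s]\,e^{(n-j-1)\ell\psi(p-s)}.
\]
Sum over $j$, using Minkowski's inequality if $s\ge1$ and subadditivity if $s<1$.

(c) In $M_u=M_{u/2}+A_{u/2}M'_{u/2}$ the factor $A_{u/2}$ is unbounded and $M'_{u/2}$ is nondegenerate. Hence the conditional supports of $M_u$ have unbounded diameter. The same argument applies to $M_\infty=M_1+A_1M'_\infty$. Here $M_\infty$ is not a constant $m$, since otherwise $M_t=m(1-A_t)$ would have jumps of one sign only.

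(d) Since $E[A_1^p]=1$,
\[
E[(M_{t+1}^\pm)^p]-E[(M_t^\pm)^p]=E\big[((M_1+A_1M'_t)^\pm)^p-((A_1M'_t)^\pm)^p\big].
\]
The integrand is dominated by $|M_1|^p$ if $p\le1$, and by $C|M_1|^p+C|M_1|(A_1\overline{M'})^{p-1}$ if $p>1$. So these differences converge as $t\to\infty$, and we take Ces\`aro means.
\end{proof}

The limits in (d) are the expectations in Goldie's formula \cite{Goldie} for the two tail constants of $M_\infty$. For $r>0$ put $D_j=M_{jr}-M_{(j-1)r}$ and
\begin{equation}\label{lambda}
\lambda_\pm(r)=\frac1r\,E\Big[\Big((D_1^\pm)^p-\sup_{j\ge2}(D_j^\pm)^p\Big)^+\Big].
\end{equation}
The next proposition states known results in our notation.

\begin{proposition}\label{known}
Under (K) the volatility has a stationary version. For this version there is $c>0$ such that, for every $r>0$,\\
(a) $P(\sigma_0>x)\sim cx^{-p}$ and $P(\pm G_r>x)\sim cE[(M_r^\pm)^p]x^{-p}$ as $x\to\infty$;\\
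(b) for all $x>0$,
\[
\lim_{n\to\infty}P\Big(\max_{j\le n}\pm(G_{jr}-G_{(j-1)r})\le(cnr)^{1/p}x\Big)=\exp(-\lambda_\pm(r)x^{-p}).
\]
\end{proposition}

\begin{proof}
The process $\sigma^2$ is an ordinary COGARCH volatility for a driving process with jumps $\sqrt{h(\Delta L)}$. Its stationarity and tail are therefore given by \cite[Thm.~6]{KLM06}, and it is exponentially $\beta$-mixing by \cite[Example 3.5(a)]{Fasen}. The returns inherit strong mixing. Indeed, if $B_1$ depends on the returns before $s$ and $B_2$ on those after $t>s$, then the covariance of their indicators equals that of $P(B_1|\sigma_s)$ and $P(B_2|\sigma_t)$.

The remaining Condition (C) of \cite{Fasen} asks for $q$th moments of the integrals of $A_{s-}$ and $A_{s-}(\theta\int_0^sA_u^{-2}du)^{1/2}$ with respect to $L$ over bounded intervals. It follows from \eqref{kunita}, as $A_u^{-2}\le e^{\eta u}$. Apply \cite[Thm.~3.3(c) and Cor.~4.4(b)]{Fasen} to $(-2\log A_t,\theta t,\pm L_t)$. They give the tails in (a) and the extremal indices $r\lambda_\pm(r)/E[(M_r^\pm)^p]$, and hence (b).
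\end{proof}

\section{Returns of the GJR-COGARCH}\label{s3}

\subsection{A stochastic order}

We begin with a non-asymptotic comparison. Averaging over the signs of symmetric innovations is also used in \cite{Bellini}. Here the signs are exchanged one at a time, as in Lindeberg's method.

\begin{theorem}\label{order}
Let $\theta\ge0$ and $E[\sigma_0^2]<\infty$. If $f$ has a convex derivative and at most quadratic growth, then
\[
E[f(G_t)]\le E[f(-G_t)],\quad t\ge0.
\]
\end{theorem}

\begin{proof}
By thinning we may take $\nu$ finite. Condition on $\sigma_0$, on the jump times $t_1<\dots<t_n$ in $[0,t]$ and on the moduli $z_i$ of the jumps. Their signs $\eps_i$ are then independent and fair. With further independent fair signs $\eps_i'$ put
\[
H_j=\tau\int_0^t\sigma_s\,dW_s+\sum_{i\le j}\sigma_{t_i-}z_i\eps_i+\sum_{i>j}\sigma_{t_i-}z_i\eps'_i,
\]
where $\sigma$ is always computed from the $\eps_i$. Then $H_n=G_t$, and $H_0$ is symmetric.

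Fix $j$ and condition also on $(\eps_i)_{i\ne j}$ and on $W$ up to time $t_j$. For some constants $y\in\RR$ and $w\ge0$,
\[
H_j=y+w\eps_j+R_{\eps_j},\qquad H_{j-1}=y+w\eps'_j+R_{\eps_j}.
\]
Here $R_\pm$ is the contribution after $t_j$ when $\eps_j=\pm1$. It is a linear combination of independent fair signs and a standard normal variable, and its nonnegative coefficients are at least as large for $R_-$ as for $R_+$. By Jensen's inequality, enlarging such a coefficient does not decrease the expectation of a convex function. The function
\[
\chi(u)=f(y+w+u)-f(y-w+u)=\int_{-w}^wf'(y+u+v)\,dv
\]
is convex. Hence, conditionally,
\[
E[f(H_{j-1})]-E[f(H_j)]=\tfrac14\big(E[\chi(R_-)]-E[\chi(R_+)]\big)\ge0.
\]
This proves $E[f(G_t)]\le E[f(H_0)]$. The function $-f(-x)$ also has a convex derivative, and for it the same inequality reads $E[f(H_0)]\le E[f(-G_t)]$.
\end{proof}

In particular $E[((G_t-k)^+)^2]\le E[((G_t+k)^-)^2]$ for all $k\in\RR$. In the terminology of \cite{MGT}, a long position carries at least as much downside risk as a short one.

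\subsection{Tail balance}

Assume (K) and stationarity. Since $M_r$ is centred and nondegenerate, Proposition~\ref{known} gives
\[
\varrho(r):=\lim_{x\to\infty}\frac{P(G_r<-x)}{P(G_r>x)}=\frac{E[(M_r^-)^p]}{E[(M_r^+)^p]}\in(0,\infty).
\]
For $p<2$ we use the following unimodality condition.
\begin{itemize}
\item[(U)] $\nu(dz)=\kappa(|z|)dz$, and $(1+\vp(1+\gamma)^2z^2)^{3/2}\kappa(z)$ is nonincreasing in $z>0$.
\end{itemize}
For compound Poisson noise with standard normal jumps, (U) means $\vp(1+\gamma)^2\le1/3$. This covers the values $\vp=1/18$ and $\gamma=0.3$ simulated in \cite{BKM}, for which every $p>0$ is attained by some $\eta$. We can now state the main result of this section.

\begin{theorem}\label{balance}
Assume (K).\\
(a) If $p\ge2$, or if $1<p<2$ and (U) holds, then $\varrho(r)>1$ for all $r>0$, and $\lambda_-(\infty)>\lambda_+(\infty)$.\\
(b) If $p=1$, then $\varrho(r)=1$ for all $r>0$.\\
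(c) If $p<1$ and (U) holds, then $\varrho(r)<1$ for all $r>0$, and $\lambda_-(\infty)<\lambda_+(\infty)$.
\end{theorem}

For $p\ne1$ define the odd continuous functions
\[
f(x)=\sgn(p-1)\,|x|^p\sgn x,\qquad f_s(x)=E[f(\tilde M_s+A_sx)].
\]
The proof rests on the next lemma. Its hyperbolic substitution is the one familiar from Bougerol's identity \cite{Boug}.

\begin{lemma}\label{convex}
Let $p\ne1$ and $E|L_1|^q<\infty$ with $q>p$, $q\ge2$. If $p\ge2$ or (U) holds, then $f_s$ is convex on $[0,\infty)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
If $p\ge2$, then $f_s'(x)=pE[A_s|\tilde M_s+A_sx|^{p-1}]$ is convex and even, hence nondecreasing on $[0,\infty)$.

Let $p<2$ and assume (U). Thinning to the density $\min(\kappa(z),k\,a(-z)^{-3})$ preserves (U), so we may take $\nu$ finite. Let $\mathcal C$ be the set of odd $C^2$ functions $g$ such that $g''$ is bounded, and nonnegative on $(0,\infty)$. The functions $\sgn(p-1)\,p\int_0^x(y^2+\eps)^{(p-1)/2}dy$ belong to $\mathcal C$, converge to $f$ as $\eps\downarrow0$, and are dominated by $C(1+x^2)$. It therefore suffices to show that $g\mapsto E[g(\tilde M_s+A_s\,\cdot)]$ preserves $\mathcal C$.

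We use an elementary fact. If $k$ is bounded, odd and nonnegative on $(0,\infty)$, and $w$ is integrable, even and nonincreasing on $(0,\infty)$, then for $v\ge0$
\begin{equation}\label{unimodal}
\int_\RR k(u+v)w(u)\,du=\int_0^\infty k(y)\big(w(y-v)-w(y+v)\big)dy\ge0.
\end{equation}
Given the jump times, $x\mapsto\tilde M_s+A_sx$ is a composition of independent random affine maps of two kinds. The first kind is $x\mapsto e^{-\eta u/2}x+N$ with $N$ centred normal or zero. Averaging over it preserves $\mathcal C$ by \eqref{unimodal}.

The second kind is $x\mapsto a(Z)x+\eps Z$, where $Z$ has law $\nu/\nu(\RR)$ and $\eps$ is an independent fair sign. The function $E[g(a(Z)x+\eps Z)]$ is odd and has a bounded continuous second derivative. This derivative is a positive multiple of
\[
\sum_{\alpha=\vp(1\pm\gamma)^2}\int_\RR(1+\alpha z^2)\,g''\big(x\sqrt{1+\alpha z^2}+z\big)\kappa(|z|)\,dz.
\]
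Fix $\alpha$ and $x>0$. If $\sqrt\alpha\,x\ge1$, the argument of $g''$ is positive. Otherwise put $\sqrt\alpha\,x=\tanh v$ and $\sqrt\alpha\,z=\sinh u$. The integral becomes
\[
\frac1{\sqrt\alpha}\int_\RR g''\Big(\frac{\sinh(u+v)}{\sqrt\alpha\cosh v}\Big)\cosh^3(u)\,\kappa\Big(\frac{|\sinh u|}{\sqrt\alpha}\Big)du.
\]
For the larger value of $\alpha$, the weight multiplying $g''$ is nonincreasing in $|u|$ by (U). The same follows for the smaller value, because $(1+\alpha_1z^2)/(1+\alpha_2z^2)$ decreases in $z>0$ when $\alpha_1<\alpha_2$. By \eqref{unimodal} both integrals are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{balance}]
Part (b) is the identity $E[M_r]=0$. For (a) and (c) we must show that $-E[f(M_t)]$ is positive and grows at least linearly in $t$. For $z>0$ put
\[
\chi_{s,z}(y)=f_s(y+z)-f_s(y-z),\qquad\Gamma_{s,z}(x)=\chi_{s,z}(a(-z)x)-\chi_{s,z}(a(z)x).
\]
The function $\chi_{s,z}$ is even. By Lemma~\ref{convex} it is locally absolutely continuous, with derivative $f'_s(y+z)-f'_s(|y-z|)\ge0$ for a.e.\ $y>0$. Hence $\Gamma_{s,z}\ge0$.

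Suppose first that $\nu$ is finite. Pass from $M_t$ to $\tilde M_t$ by randomizing the signs of the price jumps in chronological order. At a jump of $L$ of size $z$ at time $s$, this changes
\[
\tilde M_{s-}+A_{s-}(z+a(z)M'_{t-s})\quad\text{into}\quad\tilde M_{s-}+A_{s-}(\eps z+a(z)M'_{t-s}),
\]
with a fair sign $\eps$. Summing over the jumps with the Mecke formula gives
\[
E[f(\tilde M_t)-f(M_t)]=\frac12\int_0^t\!\!\int_\RR E\big[f_s(a(z)M_{t-s}-z)-f_s(a(z)M_{t-s}+z)\big]\nu(dz)\,ds.
\]
Now $E[f(\tilde M_t)]=0$. Pairing $z$ with $-z$ we obtain, with equality,
\begin{equation}\label{swap}
-E[f(M_t)]\ge\frac12\int_0^t\!\!\int_0^\infty E[\Gamma_{s,z}(M_{t-s})]\,\nu(dz)\,ds.
\end{equation}
So far $\psi(p)=0$ has not been used. Under thinning, chosen to preserve (U) if $p<2$, the functions $f_s$ converge locally uniformly. Fatou's lemma thus extends \eqref{swap} to infinite $\nu$.

Next we bound $\Gamma_{s,z}$ from below, uniformly in $s$. With $b=\min(1,p/2)$,
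\[
\big|\tfrac12f(y+m)+\tfrac12f(y-m)-f(y)\big|\le C\big(y^{p-b}|m|^b+y^b|m|^{p-b}\big),\quad y>0,\ m\in\RR.
\]
Indeed, the left side is $O(y^{p-1}|m|)$ for $|m|\le y$ and $O(y|m|^{p-1}+y^p)$ for $|m|>y$. Insert $y=A_sx$ and $m=\tilde M_s$. Conditional symmetry, $E[A_s^p]=1$ and Lemma~\ref{basic}(b) give
\[
\sup_s|f_s(x)-f(x)|=o(x^p),\quad x\to\infty.
\]
By convexity, the one-sided derivatives of $f_s$ at $x$ lie between its difference quotients over $[(1-\delta)x,x]$ and $[x,(1+\delta)x]$. Letting $x\to\infty$ and then $\delta\downarrow0$ yields $\sup_s|f_s'(x)-f'(x)|=o(x^{p-1})$.

Fix a compact $I\subset(0,\infty)$ with $\nu(I)>0$. Uniformly in $s\ge0$ and $z\in I$,
\[
\Gamma_{s,z}(x)=\big(2pz\,|a(-z)^{p-1}-a(z)^{p-1}|+o(1)\big)|x|^{p-1},\quad|x|\to\infty.
\]
By \eqref{swap} there are therefore $c',x_0>0$ such that, for all $t$,
\[
-E[f(M_t)]\ge c'\int_0^tE\big[|M_u|^{p-1}\ind_{\{|M_u|>x_0\}}\big]du.
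\]
The integrand is positive by Lemma~\ref{basic}(c). By that lemma for $u=\infty$ and Fatou's lemma, its lower limit as $u\to\infty$ is positive as well.
\end{proof}

Condition (U) cannot be omitted from (c), as we now show.

\begin{example}\label{counter}
Let $\vp=1$ and $N_\gamma(z_1,\dots,z_n)=\sum_jz_j\prod_{i<j}a(z_i)$. The function $N_0$ is odd and analytic. Its zero set $\mathcal H$ in $\RR^7$ is an analytic graph over $\RR^6$, tangent at the origin to $\{\sum z_i=0\}$. A \emph{word} is a nonempty sequence of at most seven of the symbols $\pm z_1,\dots,\pm z_7$.

For a word $w\ne\pm(z_1,\dots,z_7)$, the function $N_0(w)$ does not vanish identically on $\mathcal H$. To see this, suppose first that $w$ contains the index $i$ and omits the index $k$. Set the other five coordinates to zero and solve for $z_k$ near the origin. Then $N_0(w)=z_i\sum_j\pm a(z_i)^{j-1}\not\equiv0$. If no index is omitted, some pair $i<j$ occurs in $w$ with different signs or in reversed order. Set the other coordinates to zero, so that $z_j=-z_i/a(z_i)$. Then $N_0(w)$ is a sum of two terms of equal sign, or equals $\pm z_i(a(z_j)-1/a(z_i))$. It is nonzero for $z_i\ne0$.

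Hence, on a dense subset of $\mathcal H$, only the words $\pm(z_1,\dots,z_7)$ are zeros of $N_0$. There the $|z_i|$ are necessarily positive and distinct. Moreover,
\[
\partial_\gamma N_\gamma(z)|_{\gamma=0}=-\sum_{i<j}z_i|z_i|z_j+O(|z|^5)
\]
is even in $z$, and its leading term equals $-3$ at the tangent vector $(1,1,1,1,1,-3,-2)$. Choose $z$ in the dense subset with negative derivative, and then $\gamma>0$ small. We get $N_\gamma(z)<0$ and $N_\gamma(-z)<0$, while $N_\gamma(w)N_\gamma(-w)<0$ for all other words.

Let $L$ be compound Poisson, with $\nu$ the counting measure on the 14 points $\pm z_i$. For $p\le1$ choose $\eta=\frac2p\int(a^p-1)d\nu$, which is bounded in $p$ and gives (K). If the jumps in $[0,r]$ form the word $w$, then $M_r=N_\gamma(w)+O(r)$. For small $r$ it follows that
\[
\limsup_{p\downarrow0}E[|M_r|^p\sgn M_r]\le-2e^{-14r}\frac{r^7}{7!}+P(\text{at least 8 jumps in }[0,r])<0.
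\]
Thus $\varrho(r)>1$ for some $p<1$.
\end{example}

\section{Maxima of the GJR-COGARCH}\label{s4}

\subsection{Maxima of the jumps}

At every instant, large upward and large downward price jumps have the same intensity. A large loss is, however, more likely to be followed by further large jumps. Large losses are thus concentrated on fewer paths, which leads to the following result. Put $J_\pm(t)=\sup_{s\le t}(\Delta G_s)^\pm$.

\begin{theorem}\label{jumps}
Let $\theta\ge0$, $t>0$, and let $\sigma_0$ have any distribution.\\
(a) $P(J_+(t)>x)\ge P(J_-(t)>x)$ for all $x>0$.\\
(b) Let $J$ be the first jump of $G$ of maximal modulus in $[0,t]$, with $J=0$ if there is no jump. Then $P(J\in B)\ge P(-J\in B)$ for all Borel sets $B\subset(0,\infty)$.
\end{theorem}

\begin{proof}
(a) The thinned versions of $J_\pm(t)$ increase to $J_\pm(t)$, so we may take $\nu$ finite. Condition on the times and moduli of the jumps of $L$. Let $F_n^\pm(v)$ be the probability that none of the last $n$ jumps satisfies $\pm\Delta G>x$, when the volatility just before the first of them is $v$. Both functions are nonincreasing, since for fixed signs the modulus of every price jump is nondecreasing in $v$.

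We show $F_n^+\le F_n^-$ by induction, starting from $F_0^\pm=1$. Let $z$ be the modulus of the first of these $n$ jumps of $L$. Let $v_+\le v_-$ be the volatilities just before the next jump (at time $t$ if $n=1$), according to the sign of the first. If $vz\le x$, then $F_n^\pm(v)=\frac12F_{n-1}^\pm(v_+)+\frac12F^\pm_{n-1}(v_-)$ and the claim follows. If $vz>x$, then
\[
F_n^+(v)=\tfrac12F_{n-1}^+(v_-)\le\tfrac12F_{n-1}^+(v_+)\le\tfrac12F_{n-1}^-(v_+)=F_n^-(v).
\]

(b) Let $\Pi_u(v,x)$ be the probability that $\sup_{s\le u}|\Delta G_s|\le x$ when $\sigma_0=v$. By the compensation formula, $P(\pm J\in B)$ equals
\[
E\int_0^t\!\!\int_0^\infty\ind_{\{\sigma_sz\in B,\ \sigma_sz>\sup_{u\le s}|\Delta G_u|\}}\,\Pi_{t-s}\big(a(\pm z)\sigma_s,\sigma_sz\big)\,\nu(dz)\,ds.
\]
It remains to note that $\Pi_u(v,x)$ is nonincreasing in $v$.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{order} and \ref{jumps}(a) apply unchanged to the discrete-time model \eqref{gjr} with symmetric innovations. In particular, $\max_{i\le n}Y_i$ dominates $\max_{i\le n}(-Y_i)$ stochastically for every $n$, although each $Y_i$ is symmetric.
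\end{remark}

\subsection{Maxima of the returns}

By Proposition~\ref{known}(b), the maximal gain has a stochastically larger limit than the maximal loss exactly when $\lambda_+(r)>\lambda_-(r)$. Here the effects in Theorems~\ref{balance}(a) and \ref{jumps} compete. The main result of this section shows that each prevails on its own time scale.

\begin{theorem}\label{cross}
Assume (K).\\
(a) The limits $\lambda_\pm(0):=\lim_{r\downarrow0}\lambda_\pm(r)$ exist, and $\infty>\lambda_+(0)>\lambda_-(0)>0$.\\
(b) $\lambda_\pm(r)\to\lambda_\pm(\infty)$ as $r\to\infty$.\\
(c) If $p\ge2$, or if $1<p<2$ and (U) holds, there are $0<r_1\le r_2<\infty$ such that
\[
\lambda_+(r)>\lambda_-(r)\ \text{ for }r<r_1,\qquad\lambda_+(r)<\lambda_-(r)\ \text{ for }r>r_2.
\]
\end{theorem}

\begin{proof}
Let $Y\ge0$ depend on the past up to time $t$, with $E[Y^p]<\infty$, and let $0\le Z\le2A_t\overline{M'}$ with $M'$ as in \eqref{restart}. From $\min(Y,Z)^p\le(YZ)^{p/2}$, Lemma~\ref{basic}(a) and the Cauchy--Schwarz inequality we get
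\begin{equation}\label{min}
0\le E[Y^p]-E[(Y^p-Z^p)^+]\le C\,E[(YA_t)^{p/2}]\le C\,E[Y^p]^{1/2},
\end{equation}
with $C$ independent of $t$. Taking $t=r$, $Y=M_r^\pm$ and $Z=\sup_{j\ge2}D_j^\pm$ proves (b), by Lemma~\ref{basic}(d). Part (c) follows from (a), (b) and Theorem~\ref{balance}(a). We prove (a) in three steps.

\emph{Step 1: the limits.} Put $S_\pm(t)=\sup_{s\le t}(\Delta M_s)^\pm$ and $S=\max(S_+,S_-)$. Let $T_k=\sup_{j>k}(D_j^\pm)^p$. By \eqref{restart} and \eqref{lambda}, each difference $T_k-T_{k+1}$ has mean $r\lambda_\pm(r)$. Hence
\[
kr\lambda_\pm(r)=E[T_0-T_k]=E\Big[\Big(\max_{j\le k}(D_j^\pm)^p-T_k\Big)^+\Big].
\]
Fix $t>0$, take $k=\lceil t/r\rceil$ and let $r\downarrow0$. Almost surely $M$ is c\`adl\`ag, continuous at $t$ and convergent at infinity, so the maximal increments converge to the maximal jumps. The integrand is dominated by $(2\sup_{u\le t+1}|M_u|)^p$. Thus the limits exist and
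\[
t\lambda_\pm(0)=E\Big[\Big(S_\pm(t)^p-\sup_{s>t}((\Delta M_s)^\pm)^p\Big)^+\Big]<\infty.
\]
The integrand tends to $S_\pm(\infty)^p>0$ as $t\to\infty$, so $\lambda_\pm(0)>0$. By \eqref{min},
\begin{equation}\label{rate}
\lambda_\pm(0)=\lim_{t\to\infty}t^{-1}E[S_\pm(t)^p].
\end{equation}

\emph{Step 2: $S_-(\infty)$ has support $[0,\infty)$.} We have $S_-(\infty)=\max(S_-(u),A_uS'_-(\infty))$, so the support is unbounded. The subordinator $\sum_{s\le u}h(\Delta L_s)$ has no drift, and is therefore arbitrarily small at time $u$ with positive probability. On such an event $A_u$ is close to $e^{-\eta u/2}$ and $S_-(u)$ is close to $0$. Hence the support is stable under multiplication by $e^{-\eta u/2}$ for every $u>0$, which proves the claim.

\emph{Step 3: strict inequality.} Decompose at the first jump with $|\Delta M|>x$. If it is positive, then $S_+(t)>x$, while $S_-(t)>x$ requires a later jump. The roles are exchanged if it is negative. By the compensation formula and the symmetry of $\nu$, the difference $P(S_+(t)>x)-P(S_-(t)>x)$ equals
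\[
E\int_0^t\!\!\int_0^\infty\ind_{\{S(s)\le x<A_sz\}}\Big(\ind_{\{a(-z)A_sS'_+(t-s)>x\}}-\ind_{\{a(z)A_sS'_-(t-s)>x\}}\Big)\nu(dz)\,ds.
\]
By Theorem~\ref{jumps}(a) with $\theta=0$, replacing $S'_+$ by $S'_-$ gives a lower bound. Multiply by $px^{p-1}$, integrate, and substitute $x=A_sy$. With
\begin{gather*}
\mu(dy,dz)=py^{p-1}\ind_{\{0<y<z\}}dy\,\nu(dz),\qquad K_s(y)=E\big[A_s^p\ind_{\{S(s)\le yA_s\}}\big],\\
\pi_u(y,z)=P\big(y/a(-z)<S_-(u)<y/a(z)\big),
\end{gather*}
we obtain
\begin{equation}\label{passage}
E[S_+(t)^p]-E[S_-(t)^p]\ge\int_0^t\!\!\int K_s\,\pi_{t-s}\,d\mu\,ds.
\end{equation}
The same decomposition of $P(S(t)>x)$ gives
\[
E[S(t)^p]=2\int_0^t\!\!\int K_s\,d\mu\,ds<\infty.
\]
Ignoring the jumps before time $u$ and using $E[A_u^p]=1$ shows $K_{u+s}\le K_s$. So $K_s$ decreases to a limit $K_\infty$, and $\int K_\infty\,d\mu\ge\lambda_+(0)/2>0$ by \eqref{rate} and dominated convergence. By Step~2, $\pi_\infty>0$ everywhere. Now \eqref{rate}, \eqref{passage} and Fatou's lemma yield
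\[
\lambda_+(0)-\lambda_-(0)\ge\int K_\infty\,\pi_\infty\,d\mu>0.\qedhere
\]
\end{proof}

\subsection{The long-horizon ratio}

If $\lambda_+(\infty)>0$, then both $\varrho(r)$ and $\lambda_-(r)/\lambda_+(r)$ tend to $\lambda_-(\infty)/\lambda_+(\infty)$ as $r\to\infty$. We compute this ratio in the limit of small $\vp$. Condition (U) is not needed.

\begin{theorem}\label{explicit}
Fix $\gamma\in(0,1)$, $p>0$ and $L$ with $E|L_1|^{\max(4,p+3)}<\infty$. For each $\vp$ choose $\eta$ so that $\psi(p)=0$. Put $m_2=E[L_1^2]$ and $m_j=\int|z|^j\nu(dz)$ for $j=3,4$. Then $\lambda_\pm(\infty)>0$ for small $\vp$, and
\begin{equation}\label{odds}
\lim_{\vp\downarrow0}\frac{\lambda_-(\infty)}{\lambda_+(\infty)}=\exp\Bigg(\frac{2\pi(p-1)\gamma m_3}{\sqrt{(1+6\gamma^2+\gamma^4)m_2m_4-4\gamma^2m_3^2}}\Bigg).
\end{equation}
\end{theorem}

\begin{proof}
Write $a=a(z)$, so that $\eta/2=\int(a^p-1)\,d\nu/p$. For $\vp\le1$ we have $a-1\le\min(2\vp z^2,2|z|)$, and $(a-1)/\vp\to h(z)/2$. Put
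\[
Q(x)=\tau^2+\int_\RR\big(z+xh(z)/2\big)^2\nu(dz)=m_2+2c_1x+c_2x^2.
\]
By the symmetry of $\nu$, we have $c_1=-\gamma m_3$, $c_2=(1+6\gamma^2+\gamma^4)m_4/4$, and $Q>0$ on $\RR$.

\emph{Step 1: uniform moments.} Let $b=\max(p,2)$. Taylor's formula in $a$ and dominated convergence give, for $0<s\le b$,
\[
\vp^{-2}\psi(s)=\vp^{-2}\int\Big(a^s-1-\frac sp(a^p-1)\Big)d\nu\to\frac{s(s-p)}2c_2.
\]
Take $\ell=\vp^{-2}$ in \eqref{blocks}. Then $E[(\vp\xi_0)^b]$ stays bounded by \eqref{kunita}, and therefore
\begin{equation}\label{tight}
\limsup_{\vp\downarrow0}E|\vp M_\infty|^s<\infty,\quad0<s<p.
\end{equation}

\emph{Step 2: generators.} Define
\begin{align*}
\mathcal L_\vp g(x)&=\frac{\tau^2}2g''(x)+\frac1{\vp^2}\int\Big(g(ax+\vp z)-g(x)-\vp zg'(x)-\frac{a^p-1}pxg'(x)\Big)\nu(dz),\\
\mathcal L_0g(x)&=\frac12Q(x)g''(x)-\frac{p-1}2c_2xg'(x).
\end{align*}
Let $d=(p-1)^+$. Consider $g\in C^2$ such that $\mathcal L_0g$ is bounded, $|g''(x)|\le C(1+|x|)^{d-1}$, and $g'(x)/|x|^{p-1}$ has finite limits $k_\pm(g)$ as $x\to\pm\infty$. The first two conditions imply that $\mathcal Dg(x):=x^2g''(x)-(p-1)xg'(x)$ is bounded in modulus by $C(1+|x|)^d$. The integrand in $\mathcal L_\vp g$ is the sum of
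\begin{gather*}
I_1=g(ax+\vp z)-g(ax)-\vp zg'(ax),\qquad I_2=\vp z\int_1^axg''(ux)\,du,\\
I_3=g(ax)-g(x)-\frac{a^p-1}pxg'(x)=\int_1^au^{p-1}\int_1^uv^{-p-1}\mathcal Dg(vx)\,dv\,du.
\end{gather*}
Each of them is bounded in modulus by $C\vp^2(z^2+z^4)(1+|z|)^d(1+|x|)^d$. After division by $\vp^2$ they converge, locally uniformly in $x$, to $z^2g''(x)/2$, $zh(z)xg''(x)/2$ and $h(z)^2\mathcal Dg(x)/8$. Hence $|\mathcal L_\vp g(x)|\le C(1+|x|)^d$, and $\mathcal L_\vp g\to\mathcal L_0g$ locally uniformly.

By time reversal (cf.\ \cite{LM}), $M_t$ has the law of $V_t$, where $V_0=0$ and
\[
dV_t=V_{t-}dU_t+dL_t,\qquad U_t=-\eta t/2+\sum_{s\le t}(a(\Delta L_s)-1).
\]
The supremum of $|V|$ over a bounded interval has a finite moment of order $\max(4,p+3)$. It\^o's formula therefore gives
\[
E[g(\vp M_t)]-g(0)=\vp^2\int_0^tE[\mathcal L_\vp g(\vp M_s)]\,ds.
\]
Divide by $\vp^2t$ and let $t\to\infty$. Since $pg(x)=k_+(g)(x^+)^p-k_-(g)(x^-)^p+o(|x|^p)$, Lemma~\ref{basic}(a) and (d) yield the first equality in
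\begin{equation}\label{flux}
\frac{\vp^{p-2}}p\big(k_+(g)\lambda_+(\infty)-k_-(g)\lambda_-(\infty)\big)=E[\mathcal L_\vp g(\vp M_\infty)]=E[\mathcal L_0g(\vp M_\infty)]+o(1).
\end{equation}
The second holds as $\vp\downarrow0$ by \eqref{tight}, because $d<p$.

\emph{Step 3: two test functions.} Define $g_1$ and $g_2$ by
\[
g_1'(x)=Q(x)^{(p-1)/2}\exp\Big(-(p-1)c_1\int_{-\infty}^x\frac{dy}{Q(y)}\Big),\qquad g_2'(x)=g_1'(x)\int_{-\infty}^xe^{-y^2}dy.
\]
Then $g_1''=(p-1)c_2xg_1'/Q$, so $\mathcal L_0g_1=0$ and $\mathcal L_0g_2=\frac12Qg_1'e^{-x^2}>0$. Both functions satisfy the conditions of Step~2.

We have $k_-(g_2)=0$, and $\vp M_\infty$ is tight by \eqref{tight}. Thus \eqref{flux} for $g_2$ shows $\liminf_{\vp\downarrow0}\vp^{p-2}\lambda_+(\infty)>0$. Then \eqref{flux} for $g_1$ gives
\[
\frac{\lambda_-(\infty)}{\lambda_+(\infty)}\to\frac{k_+(g_1)}{k_-(g_1)}=\exp\Big(-\frac{\pi(p-1)c_1}{\sqrt{m_2c_2-c_1^2}}\Big),
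\]
which is \eqref{odds}.
\end{proof}

\begin{remark}
(1) The diffusion with generator $\mathcal L_0$ has a Pearson type IV stationary law, known for Brownian perpetuities from Paulsen \cite{Paulsen}. The right side of \eqref{odds} is the ratio of its tail constants. Weak convergence to this law would not by itself control the tail constants, and \eqref{flux} supplies this control.\\
(2) For compound Poisson noise with standard normal jumps and $\gamma=0.3$, the limit \eqref{odds} is about $e^{1.558(p-1)}$. For $p=3$ and small $\vp$, an extreme long-horizon loss is thus more than 22 times as likely as a gain of the same size. In the same model, the largest single jump is at least as likely to point upwards as downwards.
\end{remark}

\section{Conclusion}

We have compared gains and losses in the GJR-COGARCH with symmetric noise. The leverage effect favours gains in the maxima of jumps and of frequently sampled returns. For tail index $p\ge2$ it favours losses in the tail of every return and in the maxima of rarely sampled returns. Which side shows the higher peaks therefore depends on the sampling interval.

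The two tails balance at $p=1$. That they change order there is proved at all horizons under (U), and at long horizons for small $\vp$. For general L\'evy measures the order for $1<p<2$ remains open, as does the long-horizon order for $p<1$; Example~\ref{counter} only concerns a short horizon. We also do not know whether $\lambda_+(r)-\lambda_-(r)$ changes sign exactly once.

\end{document}
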